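# Receiver Heterogeneity and the Price of Leakage-Robust Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghtalab, Qiao and Yang ask how much a sender loses when private recommendations to $n$ receivers must stay persuasive after each receiver sees up to $k$ of the others. In their two-state, binary-action model, the loss can be a factor of $\Theta(\min\{2^k,n\})$. Their hard instance uses receivers with vastly different persuasion levels. We study how far the bound improves when receivers are more alike, in the worst case over all monotone sender utilities.

- Let $2\log_2 n\le k<n$. If persuasion levels differ by a factor of at most $\rho$, the worst-case price of robustness is
$$\Theta\Big(\min\Big\{n,\sqrt{kn\ln(1+k\rho^2/n)}\Big\}\Big).$$
If there are at most $T\ge2$ distinct levels, it is $\Theta(\min\{n,\sqrt{knT}\})$. For smaller $k$, these formulas are upper bounds when capped at $2^k$, and lower bounds when capped at $2^{(1-\epsilon)k}$ for any fixed $\epsilon>0$.
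- For every $k\ge1$ and unrestricted $n$, the supremum of the price is exactly $1+(k+1)^{k+1}/k^k\approx ek$ for identical receivers. With two distinct levels it is exactly $1+2^{k+1}$, which no instance exceeds.

The new upper bounds come from *superposition*, a transformation that randomizes over whole groups of receivers. The lower bounds come from groups that overlap according to expander graphs.

## 1 Introduction

In Bayesian persuasion [9], an informed sender commits to a rule for generating signals, and receivers act on the beliefs these signals induce. With several receivers, private signals can be worth much more than public ones. A seller who needs one buyer out of $n$ can, when the product is bad, mislead a single random buyer and tell the truth to the rest. This can beat every public advertisement by a factor of $\Omega(n)$ [6]. However, it relies on the buyers not comparing notes.

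Haghtalab, Qiao and Yang [8] require every receiver who is told to adopt to keep adopting after seeing any $k$ other signals. They call the resulting multiplicative loss the *Price of Robust Persuasiveness*, $\mathsf{PoRP}_k$. Their subsampling method gives $\mathsf{PoRP}_k=O(2^k)$ for every monotone sender utility, and they prove a matching lower bound. On their hard instance, $\log_2 n$ leaked signals cost a factor of $\Theta(n)$, the same order as making all signals public.

That instance is extreme in one respect. Each receiver has a *persuasion level* $\theta_i$, the largest likelihood ratio of the bad state to the good state at which the receiver still adopts. The instance sets $\theta_i=2^{-i}$. To force a loss of $2^k$, it therefore uses $2^k$ distinct levels whose range is doubly exponential in $k$.

A seller may instead face a few customer segments, or customers whose levels are within a moderate factor of each other. We call the distinct levels *types*, and the ratio of the largest level to the smallest the *spread*. We ask how the price of robustness depends on these two quantities.

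### 1.1 Demonstrative Examples

**Identical receivers.** A seller approaches $m$ disjoint teams and succeeds if all members of some team adopt. Every receiver has persuasion level $1/m$. Without leakage the seller always succeeds, by recommending the product to everyone when it is good and to one random team when it is bad. A single leaked negative signal defeats this scheme.

Subsampling at rate $1/2$ [8] repairs the scheme by sending independent fair coins in the good state. It scales the success probability in the bad state by $2^{-(k+1)}$.

A better repair selects each *team* independently with probability $1/(k+1)$ in the good state. A receiver who sees positive signals inside their team and negative signals outside it now sees something fairly common. It suffices to scale by $1/\kappa_k$, where
$$\kappa_k:=\frac{(k+1)^{k+1}}{k^k}\le e(k+1).$$
For $k=20$, the loss drops from about two million to less than $56$. We show that this guarantee extends to overlapping teams, and to every monotone utility, provided the receivers are identical.

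**Two types of receivers.** Now let each team consist of one *skeptic*, with level $1/m$, and $D$ *supporters*, with level $D/m$. Each supporter sits on $D$ teams. The private scheme still always succeeds.

If $D\gg k$, however, selecting teams at rate $1/(k+1)$ sends a positive signal to nearly every supporter. A negative signal leaked by a supporter is then strong evidence of a bad product. The seller has three natural responses:

- return to subsampling, at a cost of order $2^k$;
- select teams $D$ times less often, at a cost of order $kD$;
- send all supporters the same signal, at a cost of at least $m/D$.

We prove that when team membership is an expander, every robust scheme pays $\Omega(\min\{2^k,kD,m/D\})$ in the bad state. Balancing the last two terms gives $\sqrt{km}$, which is the source of the square roots in our results.

### 1.2 Our Results

Throughout, $1\le k<n$, and we write
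$$\Phi(n,k,\rho):=\min\Big\{n,\ \sqrt{kn\ln(1+k\rho^2/n)}\Big\}.$$

| Receivers | Worst-case $\mathsf{PoRP}_k$ | Range | Theorems |
|---|---|---|---|
| One type | $\Theta(k)$ | all $k$ | 3.3, 4.6 |
| At most two types, spread $\le\rho$ | $\Theta(\min\{2^k,k\rho,\sqrt{kn}\})$ | all $k$ | 3.3, 4.6 |
| At most $T\ge2$ types | $\Theta(\min\{n,\sqrt{knT}\})$ | $k\ge2\log_2n$ | 3.3, 4.10 |
| Spread $\le\rho$ | $\Theta(\Phi(n,k,\rho))$ | $k\ge2\log_2n$ | 3.3, 4.10 |

*Table 1. The worst case is over priors, persuasion levels and monotone utilities. The lower bound in the first row is due to [8].*

**Results for bounded heterogeneity.** For all $k$ and every fixed $\epsilon\in(0,1)$, the worst-case price at spread $\rho$ lies between
$$\Omega_\epsilon\big(\min\{2^{(1-\epsilon)k},\Phi\}\big)\qquad\text{and}\qquad O\big(\min\{2^k,\Phi\}\big).$$
These bounds match up to a constant whenever $\Phi\le2^{(1-\epsilon)k}$. The function $\Phi$ grows like $k\rho$ until $\rho\approx\sqrt{n/k}$, and only like the square root of a logarithm afterwards.

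In particular, a price of $\Omega(n)$ requires $k\log(2\rho)=\Omega(n)$. If the spread is polynomial in $n$, it takes $\Omega(n/\log n)$ leaks to cause the loss that $\log_2n$ leaks cause in [8].

**Results for one and two types.** With $n$ unrestricted, the supremum of the price is $1+\kappa_k$ for one type and $1+2^{k+1}$ for two (Theorem 4.7). Thus the better of subsampling and full revelation is worst-case optimal, including the constant, as soon as there are two types. Two types can force a price of $\Omega(2^k)$ exactly when $\rho=\Omega(2^k/k)$ and $n=\Omega(4^k/k)$.

### 1.3 Related Works

**Leakage-robust persuasion.** The closest work is [8]. It proves $O(2^k)$ for monotone utilities, $\Theta(\min\{2^k,n\})$ for supermodular utilities, and $\Theta(k)$ for submodular and XOS utilities. Superposition develops its idea of subsampling at rate about $1/k$. That method drops individual adopters, so it needs a utility that tolerates dropping them. Ours keeps each adopter set intact. Our search argument, Lemma 4.1(b), abstracts the subcube-partition argument of [8], and we reuse its binary search.

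**Private, public and networked persuasion.** The private benchmark is due to Arieli and Babichenko [2]. Dughmi and Xu [6] separate private from public persuasion using identical receivers. Several papers study receivers who observe overlapping sets of signals [3, 10, 12]. There the sender knows who observes what, whereas here one scheme must work for all leakage patterns.

**Private learning.** A distribution that gives noticeable probability to every short pattern of a set family also appears in the theory of pure differentially private learning [1, 4]. Feldman and Xiao [7] show that lines in a finite plane are hard in that setting despite having Littlestone dimension two. Their example suggested our use of expanding incidence structures. Persuasion adds a difficulty, because the sender may recommend a superset of a valuable set. The power of this option determines the dependence on $n$.

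## 2 Model and Preliminaries

### 2.1 Basics of Private Bayesian Persuasion

We use the model of [2, 8]. The state is $\omega_1$ with probability $\lambda\in(0,1)$ and $\omega_0$ otherwise. The receivers $N=[n]$ have levels $1\ge\theta_1\ge\dots\ge\theta_n>0$, so the spread is $\theta_1/\theta_n$. The sender's utility $V:2^N\to\mathbb R$ is monotone in the set of adopters, with $V(\emptyset)=0<V(N)$.

A scheme is a pair of distributions $(\mu_0,\mu_1)$, one per state, over the set $S$ of receivers who get signal $1$. We write $\mathbb E_0$ and $\mathbb E_1$ for the corresponding expectations. The scheme has value $\lambda\mathbb E_1V+(1-\lambda)\mathbb E_0V$. After observing an event $E$, receiver $i$ is willing to adopt if $\mu_0(E)\le\theta_i\mu_1(E)$.

Call a measure $\nu$ on nonempty subsets of $N$ *feasible* if its total mass is at most $1$ and $\nu(\{C:i\in C\})\le\theta_i$ for all $i$. Write $\nu(V)=\sum_C\nu(C)V(C)$. Then [2]
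$$\mathsf{OPT}^{\mathsf{private}}=\lambda V(N)+(1-\lambda)\max_{\nu\text{ feasible}}\nu(V).$$
Indeed, persuasiveness forces $\mu_0(i\in S)\le\theta_i$, and this condition suffices when $\mu_1(N)=1$. We denote a maximizer by $\nu^\star$.

### 2.2 Worst-Case Persuasiveness

For disjoint $A,Z\subseteq N$, let $[A,Z]$ be the event that $A\subseteq S$ and $S\cap Z=\emptyset$.

**Definition 2.1 ([8]).** A scheme is *$k$-worst-case persuasive* if
$$\mu_0([A,Z])\le\theta_i\,\mu_1([A,Z])\qquad\text{whenever }i\in A\text{ and }|A|+|Z|\le k+1.\tag{1}$$

The definition in [8] also asks that signal $0$ be obeyed when nothing leaks. This follows from (1), since $1-\mu_0(i\in S)\ge\theta_i(1-\mu_1(i\in S))$.

Let $\mathsf{OPT}^{\mathsf{persuasive}}_k$ be the best value of such a scheme, and let
$$\mathsf{PoRP}_k=\mathsf{OPT}^{\mathsf{private}}/\mathsf{OPT}^{\mathsf{persuasive}}_k\ge1.$$

Adding receivers of an existing type whom $V$ ignores cannot decrease the price. The private optimum is unchanged, and (1) is preserved under restriction to the original receivers. So it suffices to construct hard instances with *at most* $n$ receivers.

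## 3 Leakage-Robust Schemes via Superposition

In the good state, our scheme recommends the union of a random collection of the sets that the private scheme uses in the bad state. This is a discrete version of the Boolean model of stochastic geometry [5]. Easily persuaded receivers may belong to too many of these sets. We therefore add all receivers above a cutoff level $\tau$ to every nonempty recommendation.

**Lemma 3.1 (Superposition).** *Let $\nu$ be feasible, with total mass $M$, and suppose every receiver in every set of its support has level at least $\underline\theta$. Let $\tau>0$ and $F=\{i:\theta_i>\tau\}$. Let $c\in[0,1]$ satisfy $c\le\underline\theta/(\kappa_k\tau)$ and, if $F\ne\emptyset$, also $cM\le\tau/e$. With $\gamma=\ln(1+1/k)$, the following scheme is $k$-worst-case persuasive and has $\mathbb E_0V\ge c\,\nu(V)$.*

- *In state $\omega_1$, select each set $C$ independently with probability $1-e^{-\gamma\nu(C)/\tau}$. Recommend the union of $F$ and the selected sets.*
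- *In state $\omega_0$, pick $C$ with probability $c\,\nu(C)$ and recommend $F\cup C$. With the remaining probability, recommend $\emptyset$.*

*Proof.* The utility bound follows from monotonicity. To verify (1), fix $i,A,Z$. If $Z$ meets $F$, the left side is zero. Otherwise it equals $c\,\nu(\mathcal E)$, where
$$\mathcal E=\{C:A\setminus F\subseteq C,\ C\cap Z=\emptyset\}.$$
We may assume $\nu(\mathcal E)>0$.

The set $Z$ has at most $k$ members, each of level at most $\tau$. The sets meeting $Z$ therefore have total mass at most $k\tau$. With probability at least $e^{-\gamma k}=(k/(k+1))^k\ge1/e$, none of them is selected.

If $A\subseteq F$, this event implies $[A,Z]$. Since $\theta_i>\tau$, the right side of (1) is at least $\tau/e\ge cM$, as needed.

Otherwise, pick $i'\in A\setminus F$. It belongs to every set in $\mathcal E$, so $\nu(\mathcal E)\le\theta_{i'}\le\tau$ and $\underline\theta\le\tau$. It follows that $\theta_i\ge\underline\theta$, whether or not $i\in F$. By concavity, some set in $\mathcal E$ is selected with probability
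$$1-e^{-\gamma\nu(\mathcal E)/\tau}\ge(1-e^{-\gamma})\frac{\nu(\mathcal E)}\tau=\frac{\nu(\mathcal E)}{(k+1)\tau}.$$
This is independent of which sets meeting $Z$ are selected. Hence
$$\theta_i\,\mu_1([A,Z])\ge\frac{\underline\theta\,\nu(\mathcal E)}{\kappa_k\tau}\ge c\,\nu(\mathcal E).\qquad\square$$

Different parts of $\nu^\star$ call for different cutoffs. Say that a measure $\nu$ has *cost* at most $p$ if some $k$-worst-case persuasive scheme has $\mathbb E_0V\ge\nu(V)/p$.

**Lemma 3.2.** *If $\nu^\star=\sum_r\nu_r$ and $\nu_r$ has cost at most $p_r$, then $\mathsf{PoRP}_k\le1+\sum_rp_r$.*

*Proof.* Full revelation gives $\lambda V(N)\le\mathsf{OPT}^{\mathsf{persuasive}}_k$. By assumption, $(1-\lambda)\nu_r(V)\le p_r\mathsf{OPT}^{\mathsf{persuasive}}_k$ for each $r$. Add these inequalities. $\square$

**Theorem 3.3.** *Every instance with spread at most $\rho$ and at most $T$ types satisfies:*

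(a) $\mathsf{PoRP}_k\le1+\min\{2^{k+1},\,n,\,\kappa_k\rho\}$;

(b) $\mathsf{PoRP}_k\le1+2e\sqrt{knT}$;

(c) $\mathsf{PoRP}_k=O(\min\{2^k,\Phi(n,k,\rho)\})$.

*Proof.* (a) The first two bounds use schemes from [8]. For the first, let $\mu_1$ be uniform and let $\mu_0=2^{-(k+1)}\nu^\star$ on nonempty sets. The left side of (1) is at most $2^{-(k+1)}\theta_i$, and the right side is at least this much.

For the second, split $\nu^\star$ according to $\max C$. The part with $\max C=i$ has value at most $\theta_iV([i])$. It has cost at most $1$: recommend $[i]$ always in state $\omega_1$, and in state $\omega_0$ recommend $[i]$ with probability $\theta_i$ and $\emptyset$ otherwise.

For the third, apply Lemma 3.1 to $\nu^\star$ with $\underline\theta=\theta_n$ and $\tau=\theta_1$, so that $F=\emptyset$.

(b) Let $J$ be a group of $g$ receivers with levels in $[\underline\theta,2\underline\theta]$. The restriction of $\nu^\star$ to sets with $\max C\in J$ has mass $M\le2\underline\theta g$. Since $\kappa_k\le2ek$, Lemma 3.1 applies with
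$$\tau=\underline\theta\sqrt{g/k},\qquad c=\frac1{2e\sqrt{kg}}.$$
By Cauchy–Schwarz, $r$ disjoint groups of this kind have total cost at most
$$2e\sqrt{knr}.\tag{2}$$
Taking one group per type proves (b).

(c) Let $\xi=k\rho^2/n$. If $\xi\le1$, then $k\rho=\sqrt{kn\xi}=O(\sqrt{kn\ln(1+\xi)})$, and (a) suffices.

If $\xi>1$, set $\underline\theta=\theta_1\sqrt{k/n}$. By Lemma 3.1 with $\tau=\theta_1$, the sets whose members all have level at least $\underline\theta$ cost at most $\kappa_k\sqrt{n/k}\le2e\sqrt{kn}$. The remaining levels lie in $[\underline\theta/\sqrt\xi,\underline\theta)$, so they form at most $\lceil\frac12\log_2\xi\rceil$ groups. By (2), the total cost is $O(\sqrt{kn\ln(1+\xi)})$. Combining this with (a) proves (c). $\square$

## 4 Lower Bounds on the Price of Robustness

### 4.1 Tests and Expanders

Because (1) holds for all leakage patterns, we may let receivers choose which signals to inspect. A *test for $i$* is a randomized procedure that rejects if $i\notin S$, and otherwise adaptively queries at most $k$ signals before deciding. A *search* is a randomized procedure that adaptively queries at most $k$ signals. It may then report one receiver whose signal it found to be $1$.

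**Lemma 4.1.** *Let $(\mu_0,\mu_1)$ be $k$-worst-case persuasive.*

(a) *If $\varphi(S)$ is the acceptance probability of a test for $i$, then $\mathbb E_0\varphi\le\theta_i\mathbb E_1\varphi$.*

(b) *Every search satisfies $\sum_i\theta_i^{-1}\Pr_{S\sim\mu_0}[i\text{ is reported}]\le1$.*

*Proof.* Once the coins are fixed, a test accepts on a disjoint union of events $[A,Z]$ with $i\in A$ and $|A|+|Z|\le k+1$. Summing (1) and averaging over the coins gives (a). Checking whether a search reports $i$ is a test for $i$. So the sum in (b) is at most $\sum_i\Pr_{S\sim\mu_1}[i\text{ is reported}]\le1$. $\square$

We use one external result, due to Marcus, Spielman and Srivastava [11, Theorem 1.1]. For every $m$ and every $d\ge3$, there is a $d$-regular bipartite multigraph with $m$ vertices per side whose nontrivial eigenvalues are at most $2\sqrt{d-1}$ in absolute value.

**Lemma 4.2.** *For all integers $m,d\ge1$, there is a $d$-regular bipartite multigraph with $m$ vertices per side and the following property. Take any set of $\beta m$ right vertices, and let $f_j$ be the fraction of edges at left vertex $j$ that end in it. Then*
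$$\frac1m\sum_jf_j=\beta,\qquad\frac1m\sum_j(f_j-\beta)^2\le\frac{4\beta(1-\beta)}d.$$

*Proof.* The vector $(f_j-\beta)_j$ is the normalized biadjacency matrix applied to the centered indicator of the set. For $d\ge3$, the cited graph gives a matrix of norm at most $2/\sqrt d$ on centered vectors. For $d\le2$, any regular multigraph gives norm at most $1$. $\square$

We call such a graph a *$d$-expander*. The next inequality turns its variance bound into a bound on higher moments.

**Lemma 4.3.** *For an integer $a\ge0$, reals $0\le p<q$, and $x\in[0,q]$,*
$$x^a\le p^a+ap^{a-1}(x-p)+q^a\Big(\frac{x-p}{q-p}\Big)^2.$$

*Proof.* The cases $a\le1$ are immediate. Otherwise let $g(x)=x^a$. The ratio
$$\frac{g(x)-g(p)-g'(p)(x-p)}{(x-p)^2}=\int_0^1(1-s)\,g''(p+s(x-p))\,ds$$
is nondecreasing in $x$. At $x=q$ it is at most $q^a/(q-p)^2$. $\square$

We also use the elementary bound
$$y(1-y)^{v-1}\le1/v\qquad\text{for }y\in[0,1]\text{ and integers }v\ge1.\tag{3}$$

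### 4.2 Lower Bounds for One and Two Types

**Example 4.4 (Hard instance with two types).** Let $1\le D\le m$. The left vertices of a $D$-expander are $m$ skeptics of level $1/m$. The right vertices are $m$ supporters of level $D/m$. Team $C_j$ consists of skeptic $j$ and its neighbors. Let $V(S)=1$ if $S$ contains a team, and $V(S)=0$ otherwise. The uniform distribution on teams is feasible, so $\mathsf{OPT}^{\mathsf{private}}=1$.

**Lemma 4.5.** *In Example 4.4, every $k$-worst-case persuasive scheme satisfies*
$$\mathbb E_0V\le\frac{D+1}m+(1-\mu_1(N))\,\delta,\qquad\text{where }\ \delta=2^{-(k+1)}+\frac{2k\,2^{-k}}{\sqrt D}+\frac{32}{kD}.$$

*Proof.* Given $S$, let $\alpha$ and $\beta$ be the fractions of skeptics and supporters in $S$. Let $f_j$ be the fraction of $j$'s edges that end in $S$.

The search that queries $k$ independent uniform supporters finds a $1$ with probability $\psi=1-(1-\beta)^k$. By Lemma 4.1(b), $\mathbb E_0\psi\le D/m$. We also have $\mathbb E_0\alpha\le1/m$.

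Consider the following test for skeptic $j$. It first checks that a uniform skeptic has signal $0$. It then runs $k-1$ independent rounds. In each round, a fair coin decides whether to check that a uniform edge at $j$ leads to signal $1$, or that a uniform supporter has signal $0$. All checks pass with probability
$$\varphi_j(S)=\mathbf 1[j\in S]\,(1-\alpha)\Big(\frac{1+f_j-\beta}2\Big)^{k-1}.$$

If $C_j\subseteq S$, then $\varphi_j\ge(1-\alpha)(1-\beta)^k\ge1-\alpha-\psi$. Hence $V\le\alpha+\psi+\sum_j\varphi_j$ on every set. Lemma 4.1(a) gives
$$\mathbb E_0V\le\frac{D+1}m+\mathbb E_1\Big[\frac1m\sum_j\varphi_j\Big].$$

Since $\varphi_j(N)=0$, it remains to show that $\frac1m\sum_j\varphi_j(S)\le\delta$ for every $S$. Apply Lemma 4.3 with $p=1/2$ and $q=\max\{1-\beta/2,\,3/4\}$:
$$\Big(\frac{1+f_j-\beta}2\Big)^{k-1}\le2^{-(k-1)}+2k\,2^{-k}|f_j-\beta|+4q^{k-1}(f_j-\beta)^2.$$
By Lemma 4.2 and Cauchy–Schwarz,
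$$\frac1m\sum_j\varphi_j\le\alpha(1-\alpha)2^{-(k-1)}+\frac{2k\,2^{-k}}{\sqrt D}+\frac{16\beta(1-\beta)q^{k-1}}D.$$
The first term is at most $2^{-(k+1)}$. In the last term, $\beta(1-\beta)q^{k-1}$ is at most $\beta(1-\beta/2)^{k-1}$ if $\beta\le1/2$, and at most $\frac14(\frac34)^{k-1}$ otherwise. By (3), both are at most $2/k$. $\square$

**Theorem 4.6.** *For all $1\le k<n$ and $\rho\ge1$, some instance with $n$ receivers, at most two types, spread at most $\rho$, and a monotone $\{0,1\}$-valued utility has*
$$\mathsf{PoRP}_k=\Omega\big(\min\{2^k,\,k\rho,\,\sqrt{kn}\}\big).$$

*Proof.* Use Example 4.4 with $m=\lfloor n/2\rfloor$, $D=\lfloor\min\{\rho,\sqrt{n/k}\}\rfloor$ and $\lambda=2^{-n}$. By the AM–GM inequality, the middle term of $\delta$ is at most $k^34^{-k}+1/(kD)$. Therefore
$$\mathsf{OPT}^{\mathsf{persuasive}}_k=O\Big(2^{-k}+\frac1{kD}+\frac Dn\Big)=O\Big(2^{-k}+\frac1{k\rho}+\frac1{\sqrt{kn}}\Big).\qquad\square$$

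The same estimates give exact constants as $n$ grows.

**Theorem 4.7.** *Fix $k\ge1$. Over all numbers of receivers, priors and monotone utilities, the supremum of $\mathsf{PoRP}_k$ is $1+\kappa_k$ for one type and $1+2^{k+1}$ for two types.*

*Proof.* The upper bounds are in Theorem 3.3(a). Let $p=\kappa_k$ in the first case and $p=2^{k+1}$ in the second. We first give instances, indexed by $m\to\infty$, with least level $1/m$ and a $\{0,1\}$-valued utility $V_0$. They have $\nu^\star(V_0)=1$, while every $k$-worst-case persuasive scheme has
$$\mathbb E_0V_0\le\frac{1-\mu_1(N)}p+o(1).\tag{4}$$

For two types, this is Lemma 4.5 with $D=\lfloor\sqrt m\rfloor$.

For one type, take $m$ receivers of level $1/m$ and $V_0(S)=\mathbf 1[S\ne\emptyset]$, as in [6, 8]. Let $\alpha=|S|/m$. Making $k$ uniform queries gives a search with success probability $\psi=1-(1-\alpha)^k$, and tests with acceptance probabilities $\varphi_j=\mathbf 1[j\in S](1-\alpha)^k$. Since $V_0\le\psi+\sum_j\varphi_j$, Lemma 4.1 gives
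$$\mathbb E_0V_0\le\frac1m+\mathbb E_1[\alpha(1-\alpha)^k].$$
The function $\alpha(1-\alpha)^k$ has maximum $1/\kappa_k$ and vanishes at $\alpha=1$. This proves (4).

In either case, set $\lambda=m^{-1/2}$ and $V(S)=V_0(S)+\mathbf 1[S=N]/(p\lambda)$. Then $\mathsf{OPT}^{\mathsf{private}}\ge1+1/p$. Since $\mu_0(N)\le1/m$, every $k$-worst-case persuasive scheme has value at most
$$\lambda+\frac{\mu_1(N)}p+\frac1{p\lambda m}+\frac{1-\mu_1(N)}p+o(1)=\frac1p+o(1).$$
The price is therefore at least $1+p-o(1)$. $\square$

### 4.3 Lower Bounds for Many Types

To go beyond $\sqrt{kn}$, we stack $L$ copies of Example 4.4 so that their costs add. Matching Theorem 3.3(c) requires consecutive layers to differ in level by only a constant factor. With such small gaps, the sender might use one distribution $\mu_1$ to serve many nearby layers. To prevent this, each team includes geometrically more supporters from each successively lower layer.

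Fix $\epsilon\in(0,1)$, and let $H_2$ be the binary entropy function. Choose $\eta>0$ with $15\eta+H_2(2\eta)\le\epsilon/2$. Set
$$Q=2^{\lceil4/\eta^2\rceil},\qquad R=2Q,\qquad k_0=4/\eta^2.$$

**Example 4.8 (Layered hard instance).** Let $k\ge k_0$, and let $D,L$ be positive integers. Put $m=kD^2$ and $W=\lceil\log_Q(kD)\rceil$. Each layer $l\in[L]$ has $m$ skeptics of level $R^{-l}/m$ and $m$ supporters of level $2DR^{-l}/m$. Both groups are indexed by $[m]$.

For $0\le t<W$, let $G_t$ be a $DQ^t$-expander with $m$ vertices per side. For $l\in[L]$ and $j\in[m]$, team $C_{l,j}$ consists of:

- skeptic $j$ of layer $l$;
- the $G_t$-neighbors of $j$ among the supporters of layer $l-t$, for $0\le t<\min\{W,l\}$;
- all supporters of layers $z\le l-W$.

Let $V(S)=\max\{R^l:C_{l,j}\subseteq S\text{ for some }j\}$, or $0$ if $S$ contains no team. Let $\lambda=R^{-L}/(kD)$. The instance has $2kD^2L$ receivers, at most $2L$ types, and spread $2DR^{L-1}$.

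**Lemma 4.9.** *If $kDL\le2^{(1-\epsilon)k}$, then Example 4.8 has $\mathsf{PoRP}_k=\Omega_\epsilon(kDL)$.*

The proof, in Appendix A, uses a search that climbs the layers by finding a positive signal in each. If the search gets past the layer of a recommended team, Lemma 4.1(b) bounds that team's contribution. If it is likely to stall, some layer is sparse, and the team's skeptic can run an expander test there. A search with $O(k)$ queries cannot spend long in many layers. This is why $\mu_1$ cannot serve many layers at once.

**Theorem 4.10.** *Fix $\epsilon\in(0,1)$ and let $1\le k<n$.*

(a) *For every $\rho\ge1$, some instance with $n$ receivers, spread at most $\rho$ and a monotone utility has*
$$\mathsf{PoRP}_k=\Omega_\epsilon\big(\min\{2^{(1-\epsilon)k},\Phi(n,k,\rho)\}\big).$$

(b) *For every $T\ge2$, some instance with $n$ receivers, at most $T$ types and a monotone utility has*
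$$\mathsf{PoRP}_k=\Omega_\epsilon\big(\min\{2^{(1-\epsilon)k},n,\sqrt{knT}\}\big).$$

*Proof.* If $k<k_0$, both claims follow from $\mathsf{PoRP}_k\ge1$. Otherwise, let $Y$ be the stated minimum, divided by $4\sqrt{\ln R}$ in case (a) and by $3$ in case (b). We need a price of $\Omega_\epsilon(Y)$.

If $Y<\sqrt{kn}$, Theorem 4.6 suffices. In case (a) we use $\Phi\le k\rho$, and in case (b) we take $\rho=n$.

Now suppose $Y\ge\sqrt{kn}$. We also have $Y\le\min\{n/2,\,2^{(1-\epsilon)k}\}$. Set
$$D=\Big\lfloor\frac n{2Y}\Big\rfloor,\qquad L=\Big\lfloor\frac Y{kD}\Big\rfloor.$$
Then $n/(4Y)\le D\le n/(2Y)$ and $Y/(kD)\ge2$. Consequently,
$$\frac Y2\le kDL\le Y,\qquad2kD^2L\le n,\qquad L\le\frac{4Y^2}{kn},\qquad2D\le\sqrt{n/k}.$$
By Lemma 4.9, Example 4.8 has price $\Omega_\epsilon(Y)$ and uses at most $n$ receivers.

In case (b), it has at most $2L\le8T/9$ types.

In case (a), let $\xi=k\rho^2/n$. Then
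$$1\le\frac{Y^2}{kn}\le\frac{\ln(1+\xi)}{16\ln R}.$$
This gives $\xi\ge2$ and $R^L\le(1+\xi)^{1/4}\le\sqrt\xi$. The spread is at most $2DR^L\le\sqrt{n/k}\cdot\sqrt\xi=\rho$. $\square$

Taking $\epsilon=1/2$ gives the last two rows of Table 1.

## 5 Discussion and Open Problems

**The transition to $2^k$.** For one and two types, our bounds are tight for every $k$. For a general spread, we do not always determine the price up to a constant when $\Phi$ exceeds $2^{(1-\epsilon)k}$, and the same applies to many types. In Appendix A, the queries that locate a layer compete with those that test it. We do not know whether the loss of $\epsilon$ in the exponent can be removed.

**Structured utilities.** Our lower bounds concern the full class of monotone utilities. For XOS utilities, the price is $O(k)$ at every spread [8]. For supermodular utilities, one may take $\nu^\star([i])=\theta_i-\theta_{i+1}$, with $\theta_{n+1}=0$ [2]. The prefix scheme in Theorem 3.3(a) gives this part cost at most $1-\theta_{i+1}/\theta_i$, so the price is at most $2+\ln\rho$. Our hard instances combine complementarity within teams with substitution between them. How does the price depend on the maximum team size?

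**Random leakage.** For leakage distributions of in-degree at most $k$, the optimal expected downstream utility of [8] is at least $\mathsf{OPT}^{\mathsf{persuasive}}_k$. Theorem 3.3 therefore bounds the price in those models too. Our lower bounds use adaptively chosen leaks and make no claim about them.

## Appendix A: Details for Section 4.3

We prove Lemma 4.9. Throughout, $k\ge k_0$ and $kDL\le2^{(1-\epsilon)k}$.

### A.1 The Private Optimum

Let $\nu(C_{l,j})=R^{-l}/m$. The total mass is less than $1$, and each skeptic's marginal equals that skeptic's level.

A supporter in layer $z$ belongs to at most $DQ^t$ teams of layer $z+t$. This holds for $t\ge W$ as well, because $DQ^W\ge m$. The supporter's marginal is therefore at most
$$\sum_{t\ge0}DQ^t\frac{R^{-z-t}}m=\frac{2DR^{-z}}m.$$
So $\nu$ is feasible. Since $\nu(V)=L$ and $\lambda\le1/2$, we have $\mathsf{OPT}^{\mathsf{private}}\ge L/2$.

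### A.2 The Search and the Tests

Define
$$v_t=\Big\lceil\frac1\eta+\frac{\eta k}{2^t}\Big\rceil,\qquad B=\lfloor6\eta k\rfloor,\qquad a=\Big\lfloor\frac{k-\log_2L-1-12\eta k}2\Big\rfloor.$$
Since $kD\le2^k$ and $k\ge4/\eta^2$, we have $W\le1+\eta^2k/4\le\eta^2k/2$. Hence
$$\sum_{t=0}^{W-1}v_t\le\frac{2W}\eta+2\eta k\le3\eta k.\tag{5}$$
Also $\eta k\ge3$ and $\log_2L\le(1-\epsilon)k$, so
$$0<(1-13\eta)k-\log_2L\le2a\le k.\tag{6}$$

**The search.** It has two stages.

1. Start with the pair $(0,L+1)$. While its entries differ by more than one, query supporter $1$ of the middle layer. Replace the lower entry by that layer if the signal is $1$, and the upper entry otherwise. Let $(z_0,z_0+1)$ be the final pair. This takes at most $\log_2L+1$ queries.
2. *Enter* layer $z_0+1$. Repeatedly query an independent uniform supporter of the current layer, and enter the next layer whenever the signal is $1$. Stop after $B$ queries in this stage, or on entering the fictitious layer $L+1$.

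The search reports a supporter from the highest layer in which it saw signal $1$, if there is one.

For a fixed set $S$, let $\beta_z$ be the fraction of supporters of layer $z$ that lie in $S$. Let $r_z$ be the probability that the search enters layer $z$. Let $\Psi(S)$ be the expectation of $R^z$, where $z$ is the layer of the reported supporter, counting $0$ if there is no report. By Lemma 4.1(b),
$$\mathbb E_0\Psi\le\frac{2D}m=\frac2{kD}.\tag{7}$$

**The tests.** For skeptic $j$ of layer $l$ and each $0\le t<\min\{W,l\}$, put $z=l-t$. Test $(l,j,t)$ accepts if the skeptic is in $S$ and the following four checks, run with independent randomness, all pass.

1. The search enters layer $z$.
2. Among $2v_t$ uniform supporters of layer $z$, none has signal $1$.
3. Among $a$ uniform supporters of layer $z$, at most $2\eta a$ have signal $1$.
4. Each of $a$ uniform $G_t$-edges at $j$ leads to a supporter of layer $z$ with signal $1$.

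All samples are drawn with replacement. By (5), the number of queries is at most $\log_2L+1+12\eta k+2a\le k$.

Let $\pi(\beta)=\Pr[\mathrm{Bin}(a,\beta)\le2\eta a]$. Let $f_{j,t,z}$ be the fraction of $G_t$-edges at $j$ whose endpoint in layer $z$ lies in $S$. The acceptance probability $\varphi_{l,j,t}(S)$ is zero if the skeptic is outside $S$, and otherwise equals
$$r_z\,(1-\beta_z)^{2v_t}\,\pi(\beta_z)\,f_{j,t,z}^{\,a}.\tag{8}$$

### A.3 Every Valuable Set Is Detected

**Lemma A.1.** *For every $S$, we have $V(S)\le2\Psi(S)+64\sum_{l,j,t}R^l\varphi_{l,j,t}(S)$.*

*Proof.* Suppose $V(S)=R^l$ and $C_{l,j}\subseteq S$. The first stage of the search is deterministic given $S$. If $z_0\ge l$, then $\Psi(S)\ge R^l$ and we are done.

Otherwise, the first stage saw signal $0$ in layer $z_0+1$. All supporters of layers up to $l-W$ lie in $S$, so $z_0\ge l-W$. Thus every $z\in\{z_0+1,\dots,l\}$ has $0\le l-z<W$. Call such a layer *thin* if $\beta_z<1/v_{l-z}$. Let $z^*$ be the first thin layer, or $l+1$ if there is none.

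Without its query limit, the second stage would enter $z^*$ after an expected
$$\sum_{z_0<z<z^*}\frac1{\beta_z}\le\sum_{t=0}^{W-1}v_t\le3\eta k$$
queries. By Markov's inequality, $r_{z^*}\ge1/2$.

If $z^*=l+1$, it follows that $\Psi(S)\ge R^l/2$.

If $z^*\le l$, consider test $(l,j,t)$ with $t=l-z^*$. Its first check passes with probability at least $1/2$. Its second passes with probability at least $(1-1/v_t)^{2v_t}\ge1/16$. Since $\beta_{z^*}<\eta$, its third passes with probability at least $1/2$, again by Markov's inequality. Its fourth always passes, because $C_{l,j}\subseteq S$. Hence $\varphi_{l,j,t}(S)\ge1/64$. $\square$

### A.4 No Set Passes Many Tests

The next bound does not grow with the number of layers.

**Lemma A.2.** *For every $S$, we have $\frac1m\sum_{l,j,t}\varphi_{l,j,t}(S)=O_\epsilon\big(\frac1{kD}\big)$.*

*Proof.* Layers with $\beta_z=1$ contribute nothing to (8). For the others, Lemma 4.3 with $p=\beta_z$ and $q=1$, followed by Lemma 4.2, gives
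$$\frac1m\sum_jf_{j,t,z}^{\,a}\le\beta_z^a+\frac4{DQ^t}\cdot\frac{\beta_z}{1-\beta_z}.$$
The pair $(z,t)$ determines $l$. So the quantity in the lemma is at most $\Sigma_1+\Sigma_2$, where
$$\Sigma_1=W\sum_{z=1}^Lr_z\,\pi(\beta_z)\beta_z^a,\qquad\Sigma_2=\sum_{t=0}^{W-1}\frac4{DQ^t}\sum_{z=1}^Lr_z\,\beta_z(1-\beta_z)^{2v_t-1}.$$

**Bounding $\Sigma_1$.** The entropy bound on sums of binomial coefficients gives $\pi(\beta)\le2^{H_2(2\eta)a}(1-\beta)^{(1-2\eta)a}$. Using $\beta(1-\beta)\le1/4$, then (6) and the choice of $\eta$, we obtain
$$\pi(\beta)\beta^a\le4^{-a}\,2^{(H_2(2\eta)+4\eta)a}\le L\,2^{-(1-\epsilon/2)k}\le\frac{2^{-\epsilon k/2}}{kD}.$$
The search enters at most $B+1\le k$ layers, so $\sum_zr_z\le k$. Since also $W\le k$,
$$\Sigma_1\le\frac{k^22^{-\epsilon k/2}}{kD}=O_\epsilon\Big(\frac1{kD}\Big).$$

**Bounding $\Sigma_2$.** We claim that for every integer $v\ge1$,
$$\sum_{z=1}^Lr_z(1-\beta_z)^v\le1+\frac Bv.\tag{9}$$
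To see this, draw in advance an infinite sequence of second-stage samples for each layer. Call a layer *slow* if its first $v$ samples all lie outside $S$. Whether layer $z$ is entered depends only on the samples of lower layers. The left side of (9) is therefore the expected number of slow layers entered. Every such layer, except possibly the last, uses at least $v$ of the $B$ queries. This proves (9).

By (3), (9) and $v_t\ge\eta k2^{-t}$,
$$\sum_{z=1}^Lr_z\,\beta_z(1-\beta_z)^{2v_t-1}\le\frac1{v_t}\Big(1+\frac B{v_t}\Big)\le\frac{7\cdot4^t}{\eta k}.$$
As $Q\ge8$, we conclude that
$$\Sigma_2\le\frac{28}{\eta kD}\sum_{t\ge0}\Big(\frac4Q\Big)^t\le\frac{56}{\eta kD}.\qquad\square$$

### A.5 Proof of Lemma 4.9

Let $(\mu_0,\mu_1)$ be $k$-worst-case persuasive. Test $(l,j,t)$ is a test for a receiver of level $R^{-l}/m$. Combining Lemma A.1, inequality (7), Lemma 4.1(a) and Lemma A.2,
$$\mathbb E_0V\le\frac4{kD}+64\,\mathbb E_1\Big[\frac1m\sum_{l,j,t}\varphi_{l,j,t}\Big]=O_\epsilon\Big(\frac1{kD}\Big).$$
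State $\omega_1$ contributes at most $\lambda R^L=1/(kD)$. Thus $\mathsf{OPT}^{\mathsf{persuasive}}_k=O_\epsilon(1/(kD))$. Since $\mathsf{OPT}^{\mathsf{private}}\ge L/2$, the price is $\Omega_\epsilon(kDL)$. $\square$
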